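# Minimax Rates for Sequential Counterfactual Risk Minimization When Logs Are Discarded

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Counterfactual Risk Minimization (SCRM) has excess risk $n^{-1/(2-\beta)}$, up to a logarithm, under a Hölderian error bound with exponent $\beta$. It deletes each batch after use and compensates by doubling the batch size. We determine, up to logarithms, the minimax excess risk and regret of all learners that hold at most $b$ observations and $S$ further bits. Under the assumptions of SCRM with complexity exponent $d\ge2$, the gain from the error bound and the gain from many rollouts do not combine. With a small state, a batch containing a constant fraction of all the data is necessary. For identifiable classes of smoothness $s$, the two gains do combine, and logs can be dispensed with exactly when $s\ge 2d/(4-2\beta+d\beta)$.

## 1. Introduction

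Policies learned from logged bandit feedback (Bottou et al., 2013; Swaminathan & Joachims, 2015) are usually retrained and redeployed many times. Zenati et al. (2023) formalized this practice as SCRM and proved fast rates for it. Their algorithm passes only the current model from one rollout to the next, but its last batch holds about half of the data. They left the analysis of sample reuse open.

Later work removed the geometric schedule by retraining on the entire history (Haddouche & Sakhi, 2026; Girard et al., 2026). Both approaches therefore hold on the order of $n$ raw observations at once. A system with a storage or retention limit cannot do this. It can keep a smaller buffer and some summary statistics, and one may hope that these preserve the fast rate.

We determine how much of the rate survives. Our learners keep $b$ observations, which they may select adaptively, and $S$ bits. We give matching bounds on excess risk and regret, first under the assumptions of SCRM (Proposition 5.1) and then for smooth identifiable classes (Proposition 5.2). The first result shows that the large batches of SCRM cannot be avoided in general. The second gives the exact smoothness at which they become unnecessary.

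The main difficulty in the lower bounds is that an observation may stay in the buffer, and be reread, for an arbitrarily long time. The data then cannot be split into independent batches linked by short messages. We instead show that certain tilted transition kernels of the learner nearly form a semigroup, and that their defects add up in squares. The upper bounds compute a multiscale risk estimate a few nodes at a time, with restarts.

## 2. Related Work

The Hölderian error bound on importance weights is due to Zenati et al. (2023). Haddouche & Sakhi (2026) give PAC-Bayesian guarantees for retraining on all past batches. Girard et al. (2026) obtain fast regret with per-round updates and without bounded weights. They also note that bounded weights give the classical exponents of empirical risk minimization (Massart & Nédélec, 2006). None of these works gives lower bounds under memory constraints.

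The closest rate is that of Sharifnassab et al. (2021). They study Lipschitz losses in dimension $d\ge2$, where $M$ machines with $b$ samples each send one $S$-bit message. The minimax error is $(Mb)^{-1/2}+b^{-1/2}(MS)^{-1/d}$ up to logarithms. We borrow their multiresolution estimator and their reduction to finding a biased coin. Their model has no interaction, retained samples, error bound or higher smoothness. Our formulas reduce to theirs at $\beta=0$, $s=1$.

Finding a biased coordinate with little memory is the hide-and-seek problem of Shamir (2014). Related bounds appear in Braverman et al. (2016), from whom we take the truncation of likelihood ratios, and in Srinivas et al. (2022) and Garg et al. (2026). These results charge for every stored bit or require disjoint batches. They do not cover our learners, since a single stored observation already has as many bits as there are coordinates.

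Finally, Immorlica et al. (2024) show that a curated buffer of polylogarithmic size can match the full-data rate for mean estimation in fixed dimension. A lower bound must therefore account for adaptive selection of the buffer.

## 3. Sequential Learning with Bounded Memory

**Notations.** The horizon $n$ exceeds a large constant, and $\ell=\log n$. Constants $c,C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the parameters of the assumptions but not on $n,b,S$. We write $F\approx G$ if $\ell^{-C}G\le F\le\ell^CG$.

### 3.1 Background

Deploying a model $\theta\in\Theta$ yields an observation $(x,a,y)$ with $x\sim\mathcal P_{\mathcal X}$, $a\sim\pi_\theta(\cdot|x)$ and a loss $y\sim\mathcal P_{\mathcal Y}(\cdot|x,a)$ in $[-1,0]$. With $\theta_0$ the initial logging model, define
$$L(\theta)=\mathbb E_{x,\theta,y}[y],\quad \Delta(\theta)=L(\theta)-\min_\Theta L,\quad \nu^2(\theta',\theta)=\mathrm{Var}_{x,\theta}\Big(\frac{\pi_{\theta'}}{\pi_\theta}\Big),\quad h_\theta=\frac{\pi_\theta}{\pi_{\theta_0}}.$$

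**Assumption 3.1 (Bounded weights).** $\pi_\theta/\pi_{\theta'}\le W$ for all $\theta,\theta'\in\Theta$.

**Assumption 3.2 (Hölderian error bound).** Each $\theta$ has a minimizer $\theta^*$ of $L$ with $\gamma\,\nu^2(\theta^*,\theta)\le\Delta(\theta)^\beta$, where $\beta\in(0,1]$.

**Assumption 3.3 (Logarithmic complexity).** For all $u\in(0,1]$, $\Theta$ has a $u$-net of size at most $(A/u)^d$ for the distance $\|h_\theta-h_{\theta'}\|_\infty$.

These are Assumptions 4.1, 5.1 and 4.2 of Zenati et al. (2023), with the last stated in uniform norm. Their normalized losses are 1-Lipschitz for this distance, so Assumption 3.3 with $A=1$ implies their entropy condition.

### 3.2 Designs that discard observations

**Definition 3.1.** After step $t$, a *$(b,S)$-learner* holds a state $q_t\in\{0,1\}^S$ and the observations indexed by a set $B_t\subseteq B_{t-1}\cup\{t\}$. Here $|B_t|\le b$, $B_0=\emptyset$, and $q_0$ is fixed.

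- The pair $(t,q_t)$ determines the next model to deploy, the set $B_t$, and the models that generated the observations in $B_t$.
- The state $q_t$ is any measurable function of $t$, $q_{t-1}$ and the observations in $B_{t-1}\cup\{t\}$.
- The output $\hat\theta\in\Theta$ is a function of the final state and buffer.

All these maps may depend on a random seed. Computation is unrestricted, and observations are stored exactly.

**Example 3.1.** Suppose models come from a net of polynomial size. SCRM has $S=O(\ell)$, and $b$ is its largest batch size. Retraining on the last $k$ rollouts has $S=O(k\ell)$. A replay buffer with an arbitrary data-dependent eviction rule has $S=O(b\ell)$.

The *minimax excess risk* is
$$\mathcal E(n,b,S)=\sup_{\text{classes}}\ \inf_{(b,S)\text{-learners}}\ \sup_{\mathcal P_{\mathcal X},\mathcal P_{\mathcal Y}}\mathbb E\,\Delta(\hat\theta),$$
where the suprema are subject to the assumptions in force. The *minimax regret* $\mathcal R(n,b,S)$ is defined in the same way from the sum of the excess risks of the $n$ deployed models.

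## 4. Memory-Dependent Guarantees

This section gives one tool for the lower bounds and one for the upper bounds.

### 4.1 Finding a planted feature

Let $x$ be uniform on $\{\pm1\}^{\mathbb N}$, let $a\in\{\pm1\}$, and let $y\in\{-1,0\}$ satisfy
$$\mathbb E[y\mid x,a]=-\tfrac12+\tfrac a4(1-\varepsilon x_J).\tag{1}$$
Here $0<\varepsilon\le1/2$, and $J$ is uniform on a known set of $N$ indices.

**Proposition 4.1 (Planted feature).** *Let a $(b,S)$-learner, with any policy class, guess $J$ at a fixed time $t\le Mb$, where $M\ge1$ is an integer. Let $\mathsf p$ be its success probability and $\eta_0=2\varepsilon\sqrt{b\log(2N)}+4b\varepsilon^2$.*

1. *If $\eta_0\le1/\log_2(2M)$, then $\mathsf p\le C\sqrt{MS\log(2M)/N}$ for a universal $C$.*
2. *In all cases, $\mathsf p\le(e^{2\eta_0}+2M)/N+10(M-1)e^{5\eta_0}\sqrt{S/N}$.*

The proof is in Appendix A. Part 1 gives the exponents in our rates, and part 2 gives the bounds that are tight up to constants.

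### 4.2 Learning strategy

A *plan* is a forest with levels $0,\dots,K$, where $K=O(\ell)$ and level $k$ has $N_k\le n^C$ nodes. At most $n^C$ candidate models are attached to the nodes of level $K$. Each node carries $O(1)$ bounded statistics of an observation, and each candidate carries one.

Statistics at level $k$ are averaged over $m_k$ observations, and those of candidates over $m_*\le b$ observations. The *score* of a candidate is a fixed function of its own average and those of its ancestors.

> **Algorithm 1: Sweep** (one fixed model is deployed throughout)
>
> Delete nodes with no candidate below them and order the rest depth first. Cut each level into pages of $\lfloor S/(C\ell^2)\rfloor$ consecutive nodes.
>
> **For** each page of level $K$, in order:
> 1. At each level $k$, keep only the pages containing these nodes or their ancestors. Load each missing page by averaging its statistics over $m_k$ fresh observations, without retaining them.
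> 2. Retain $m_*$ fresh observations and score all candidates of the current page.
> 3. Update the candidate of least score so far, and empty the buffer.

**Proposition 4.2 (Cost of a sweep).** *If $S\ge C\ell^2$, a $(b,S)$-learner can run Algorithm 1, with averages computed to precision $1/n$, in at most*
$$C\sum_{k=0}^K\Big(1+\frac{\ell^2N_k}S\Big)m_k+C\Big(1+\frac{\ell^2N_K}S\Big)m_*$$
*steps, provided this number is at most $n$.*

The proof is in Appendix C.1.

## 5. Minimax Analysis

Throughout, $1\le b\le n$ and $S\ge C\ell^2$. The lower bounds hold for every $S\ge1$. They require $W\ge3$, $A\ge A_0$ and $\gamma\le\gamma_0$, where $A_0,\gamma_0$ depend only on the exponents in the assumptions. In Proposition 5.1, $A_0=1$ and $\gamma_0=1/22$. The proofs are in Appendices B and C.

### 5.1 Classes of logarithmic complexity

Define
$$p=\frac{d\beta}{2(2-\beta)},\qquad \rho=\begin{cases}b^{-1/2}\,(nS/b)^{-1/d}&\text{if } d\ge2,\\[2pt](nS)^{-1/(2-\beta+d\beta/2)}&\text{if } 0<d<2.\end{cases}$$

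**Proposition 5.1.** *Under Assumptions 3.1–3.3,*
$$\mathcal E(n,b,S)\ \approx\ \frac{\mathcal R(n,b,S)}n\ \approx\ n^{-\frac1{2-\beta}}+\min\Big\{b^{-\frac1{2-\beta}},\ \rho\Big\}.\tag{2}$$
*Moreover, fix $\zeta\in(0,p)$. If $(\lceil n/b\rceil-1)^2S\le b^{p-\zeta}$, then, with constants also depending on $\zeta$,*
$$\mathcal E(n,b,S)\asymp\Big(\frac{\log b}b\Big)^{\frac1{2-\beta}}.\tag{3}$$
*One policy class attains the lower bounds for all $n,b,S$.*

**Discussion.** For $d\ge2$, the first argument of the minimum is the fast rate of a single batch. The second improves with the number $n/b$ of rollouts but does not involve $\beta$. Until it reaches the full-memory rate, a learner can therefore profit from the error bound or from its many rollouts, but not from both.

Taking $b=n$ in (3) gives the full-memory rate $(\log n/n)^{1/(2-\beta)}$, which for $\beta=1$ is exactly the SCRM guarantee. Now suppose $S\le n^{p-\zeta}$, and apply (3) with $\zeta/2$ and $b=\lceil cn\rceil$ for a small constant $c$. Since $\mathcal E$ is nonincreasing in $b$, **attaining the full-memory rate up to a constant requires $b=\Omega(n)$**. Hence no estimator or deployment rule lets SCRM reach this rate with batches of size $o(n)$.

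If $b$ is polynomially smaller than $n$, then (2) also gives the state size that restores the fast rate. Up to logarithms it is $n^p(n/b)^{(d/2-1)_+}$ bits.

### 5.2 Smooth identifiable classes

In the Gaussian examples of Zenati et al. (2023), $\nu^2$ is comparable to a squared distance between parameters. This property changes the answer.

**Assumption 5.1.** $\Theta=[-1,1]^d$ and $\nu^2(\theta',\theta)\ge\|\theta-\theta'\|^2/A$. For some $s\in[1,2/\beta)$, each map $\theta\mapsto h_\theta(a|x)$ has $s$-Hölder norm at most $A$. That is, its derivatives up to order $\lceil s\rceil-1$ are bounded by $A$, and those of that order are $(s-\lceil s\rceil+1)$-Hölder with constant $A$.

**Proposition 5.2.** *Under Assumptions 3.1, 3.2 and 5.1,*
$$\mathcal E(n,b,S)\ \approx\ \frac{\mathcal R(n,b,S)}n\ \approx\ n^{-\frac1{2-\beta}}+\psi,\qquad \psi=\Big(b\,(nS/b)^{2s/d}\Big)^{-\frac1{2-s\beta}}.\tag{4}$$

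**Discussion.** The two gains now combine. For $s=1$, (4) is the SCRM rate at the effective sample size $b\min\{M,(MS)^{2/d}\}$, where $M=n/b$. With polylogarithmic $b$ and $S$, the full-memory rate is attainable up to logarithms if and only if
$$s\ \ge\ \frac{2d}{4-2\beta+d\beta}.$$
This threshold is below $2/\beta$, so smoother classes need no logs either. The table gives the excess risk for $\beta=1$, $d=4$ and polylogarithmic $S$.

| Policy class | $b=1$ | $b=\sqrt n$ | $b=n$ |
|---|---|---|---|
| Logarithmic complexity | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ |
| Identifiable, $s=1$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |
| Identifiable, $s=4/3$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

## 6. Discussions

Under the assumptions of SCRM, large batches are a necessary cost of discarding data with a small state. Identifiability and smoothness reduce this cost and, past an explicit threshold, remove it.

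The results have limits. Outside the range of (3), the bounds differ by logarithmic factors. The lower bounds concern learners that deploy and output models in $\Theta$, and they use contexts too large to be copied into the state. The upper bounds use bounded weights and known constants, and they enumerate nets. Adapting to an unknown $\beta$ with bounded memory remains open.

---

# Appendix

Appendix A proves Proposition 4.1, Appendix B the minimax lower bounds, and Appendix C the upper bounds.

## A. Analysis of the planted feature

### A.1 Definitions

We condition on the seed, so the learner is deterministic. We freeze its state and buffer from the time of its guess until time $Mb$.

Generate step $i$ from a latent variable $\omega_i$ with independent components: signs $(z_{ij})_{j\ge1}$, a uniform sign $\xi_i$, a fair coin, and a uniform variable used to draw the action. Set $x_{ij}=\xi_iz_{ij}$. Let $a_i^*$ equal $\xi_i$ or $-1$ according to the coin, and set $y_i=-\mathbf 1\{a_i=a_i^*\}$.

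Under $P_0$, all signs are uniform. Under $P_j$, the signs $z_{ij}$ have mean $\varepsilon$. Then $x_i$ is uniform and $\mathbb E[\xi_i|x_i]=\varepsilon x_{ij}$, so $P_j$ realizes (1) with $J=j$.

For $1\le m\le M$, let
$$F_m=\{(m-1)b+1,\dots,mb\},\quad T_m=q_{(m-1)b},\quad V_m=B_{(m-1)b}\cup F_m,\quad \sigma_m=\big(T_m,(\omega_i)_{i\in V_m}\big).$$
Let $T_0,\sigma_0$ be constant and $V_0=\emptyset$. By Definition 3.1, $T_m$ determines $V_m$, and $\sigma_{m+1}$ is a function of $\sigma_m$ and the fresh block $(\omega_i)_{i\in F_{m+1}}$. Thus $(\sigma_m)$ is a Markov chain, and the guess is a function of $\sigma_M$. We have $|V_m|\le2b$. Since deleted observations never return,
$$V_l\cap V_r\subseteq V_c\qquad\text{for } l<c<r.\tag{5}$$

Fix $\eta\ge\eta_0$. For an index set $E$, let $\Lambda_j(E)=\prod_{i\in E}(1+\varepsilon z_{ij})$, and let $\bar\Lambda_j(E)$ be its clipping to $[e^{-\eta},e^\eta]$.

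Suppose $E$ is fixed and $|E|\le2b$. Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, under either $P_0$ or $P_j$ we have
$$|\log\Lambda_j(E)|\le\varepsilon\Big|\sum_{i\in E}(z_{ij}-\mathbb Ez_{ij})\Big|+4b\varepsilon^2.$$
By Hoeffding's inequality, clipping has probability at most $1/N$ under both laws. Hence
$$\mathbb E_0|\bar\Lambda_j(E)-\Lambda_j(E)|\le P_j\big(\Lambda_j(E)>e^\eta\big)+P_0\big(\Lambda_j(E)<e^{-\eta}\big)\le2/N.\tag{6}$$

For a family $X=(X_j)$ indexed by the $N$ possible values of $J$, write $\|X\|^2=N^{-1}\sum_j\mathbb E_0X_j^2$. We often omit $j$, and we set $\delta=\sqrt{S/N}$.

### A.2 Adaptively selected sets

**Lemma A.1.** *Let $T$ be a function of the latent variables with at most $2^{3S}$ values. Let $E=E_T$ be an index set of size at most $2b$, and let $\mathcal G$ be generated by $T$ and $(\omega_i)_{i\notin E}$. Then*
$$\big\|\mathbf 1\{\bar\Lambda(E)\ne\Lambda(E)\}\big\|\le2\delta,\qquad \big\|\mathbb E_0[\bar\Lambda(E)\mid\mathcal G]-1\big\|\le4e^\eta\delta.$$

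*Proof.* For variables $Y_t$ indexed by the values of $T$, Jensen's inequality gives
$$\mathbb E_0Y_T\le\log\sum_t\mathbb E_0e^{Y_t}.\tag{7}$$

First let $Y_t$ count the indices $j$ clipped on $E_t$. It is a sum of $N$ independent indicators, each of mean at most $1/N$, so $\mathbb E_0e^{Y_t}\le e^{e-1}$. Then $\mathbb E_0Y_T\le3S\log2+e-1\le4S$, which is the first claim.

Next let $X_j^t=\bar\Lambda_j(E_t)-\mathbb E_0\bar\Lambda_j(E_t)$ and $\alpha_j=\mathbb E_0[X_j^T\mid\mathcal G]$. On $\{T=t\}$, $\alpha_j$ equals a bounded function $\alpha_j^t$ of $(\omega_i)_{i\notin E_t}$. Set
$$Y_t=e^{-2\eta}\sum_j\big(4\alpha_j^tX_j^t-2(\alpha_j^t)^2\big).$$
For fixed $t$, the $X_j^t$ are centered, mutually independent, and independent of $(\omega_i)_{i\notin E_t}$. Each lies in an interval of length at most $e^\eta$. Hoeffding's lemma therefore gives $\mathbb E_0e^{Y_t}\le1$.

Since $\mathbb E_0Y_T=2e^{-2\eta}N\|\alpha\|^2$, (7) yields $\|\alpha\|\le2e^\eta\delta$. By (6), the centering constants are within $2/N\le2\delta$ of 1. ∎

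### A.3 Tilted kernels

For $l<r$, let $K_{lr}$ be the transition kernel from $\sigma_l$ to $\sigma_r$ under $P_0$. For each $j$, define
$$Z_{lr}=\mathbb E_0[\bar\Lambda(V_r\setminus V_l)\mid\sigma_l],\qquad w_{lr}=\frac{\bar\Lambda(V_r\setminus V_l)}{Z_{lr}}\in[e^{-2\eta},e^{2\eta}],\qquad G_{lr}=w_{lr}K_{lr}.$$
The Markov kernel $G_{lr}$ tilts only the new observations that are still held at time $r$. For $l<c<r$, the composition $G_{lc}G_{cr}$ has density
$$\bar w=\mathbb E_0[w_{lc}w_{cr}\mid\sigma_l,\sigma_r]\ge e^{-4\eta}$$
with respect to $K_{lr}$.

**Lemma A.2.** $\|\bar w-w_{lr}\|\le20e^{5\eta}\delta$.

*Proof.* Let
$$E_1=V_c\setminus V_l,\quad E_2=V_r\setminus V_c,\quad E_3=V_r\setminus V_l,\quad E_4=V_c\setminus(V_l\cup V_r),$$
and write $\lambda_i=\bar\Lambda(E_i)$. Apply Lemma A.1 to each set with $T=(T_l,T_c,T_r)$. The variables $\sigma_l$, $\sigma_c$, $\sigma_l$ and $(\sigma_l,\sigma_r)$ are measurable for the four respective $\sigma$-fields. Hence each of
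$$Z_{lc},\quad Z_{cr},\quad Z_{lr},\quad \mathbb E_0[\lambda_4\mid\sigma_l,\sigma_r]$$
is within $4e^\eta\delta$ of 1 in norm. Using $w-\lambda=w(1-Z)$, we get
$$\|w_{lr}-\lambda_3\|\le4e^{3\eta}\delta,\qquad\|w_{lc}w_{cr}-\lambda_1\lambda_2\|\le8e^{5\eta}\delta.$$

By (5), both $(E_1,E_2)$ and $(E_3,E_4)$ partition $(V_c\cup V_r)\setminus V_l$. So $\lambda_1\lambda_2=\lambda_3\lambda_4$ unless one of the four factors is clipped, and
$$\|\lambda_1\lambda_2-\lambda_3\lambda_4\|\le4e^{2\eta}\delta.$$
Finally, $\lambda_3$ is a function of $(\sigma_l,\sigma_r)$, so
$$\|\mathbb E_0[\lambda_3\lambda_4\mid\sigma_l,\sigma_r]-\lambda_3\|\le4e^{2\eta}\delta.$$
Conditional expectation contracts the norm, and adding the four bounds proves the claim. ∎

**Lemma A.3.** *If probability measures $P,P',Q$ satisfy $P'\ge\alpha P$ with $0<\alpha<1$, then*
$$\mathrm{KL}(P\|Q)\le\frac{\mathrm{KL}(P'\|Q)}\alpha+\frac{\chi^2(P\|P')}{1-\alpha}.$$

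*Proof.* Write $P'=\alpha P+(1-\alpha)R$. The standard compensation identity reads
$$\alpha\mathrm{KL}(P\|Q)+(1-\alpha)\mathrm{KL}(R\|Q)=\mathrm{KL}(P'\|Q)+\alpha\mathrm{KL}(P\|P')+(1-\alpha)\mathrm{KL}(R\|P').$$
Now use $0\le\mathrm{KL}\le\chi^2$ and $\chi^2(R\|P')=(\frac\alpha{1-\alpha})^2\chi^2(P\|P')$. ∎

### A.4 Proof of Proposition 4.1

**Step: Reduction to the kernels.** Let $H_{lr}=G_{l,l+1}\cdots G_{r-1,r}$. We have $V_m\setminus V_{m-1}=F_m$. So $H_{0M}$ is the law of $\sigma_M$ when the blocks are independent with densities proportional to $\bar\Lambda_j(F_m)$. By (6), each such block is within $2/N$ in total variation of its law under $P_j$.

Under $G_{0M}$, the guess equals $j$ with probability at most $e^{2\eta}P_0(\text{guess}=j)$. Averaging over $j$ gives
$$\mathsf p\le\frac{e^{2\eta}+2M}N+\frac1N\sum_j\mathrm{TV}(G_{0M},H_{0M}).\tag{8}$$

**Step: Part 2.** Take $\eta=\eta_0$. With $H_{MM}$ the identity,
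$$G_{0M}-H_{0M}=\sum_{m=2}^M(G_{0m}-G_{0,m-1}G_{m-1,m})H_{mM}.$$
By Lemma A.2, each term contributes at most $10e^{5\eta}\delta$ to the average in (8).

**Step: Part 1.** Take $\eta=1/\log_2(2M)\le1$. We use a dyadic recursion, in the spirit of the stochastic sewing lemma (Lê, 2020). Let
$$D_{lr}=\frac1N\sum_j\mathbb E_0\,\mathrm{KL}\big(G_{lr}(\sigma_l,\cdot)\,\|\,H_{lr}(\sigma_l,\cdot)\big),$$
so that $D_{l,l+1}=0$. Data processing, the chain rule and $w_{lc}\le e^{2\eta}$ give
$$\frac1N\sum_j\mathbb E_0\,\mathrm{KL}(G_{lc}G_{cr}\,\|\,H_{lr})\le D_{lc}+e^{2\eta}D_{cr}.$$
Apply Lemma A.3 with $P=G_{lr}$, $P'=G_{lc}G_{cr}$ and $\alpha=e^{-6\eta}$. By Lemma A.2, the average of $\chi^2(P\|P')$ is at most $400e^{14\eta}\delta^2$. Therefore
$$D_{lr}\le e^{8\eta}(D_{lc}+D_{cr})+C\delta^2/\eta.$$
Repeatedly halving $[0,M]$ takes $M-1$ splits and has depth at most $1/\eta$. Thus $D_{0M}\le Ce^8M\delta^2/\eta$. Pinsker's inequality bounds the last term of (8) by $\sqrt{D_{0M}/2}$. The first term is absorbed whenever the claimed bound is below 1. ∎

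## B. Lower bounds

### B.1 A common construction

We use the environment (1) and policies of the form
$$\pi_\theta(a|x)=\frac{1+ag_\theta(x)}2,\qquad g_\theta(x)=\kappa\Big(U(\theta)+\sum_j\varphi_j(\theta)x_j\Big),\qquad|g_\theta|\le\frac12.$$
Assumption 3.1 holds with $W=3$, and direct computation gives
$$L(\theta)=-\frac12+\frac\kappa4\big(U(\theta)-\varepsilon\varphi_J(\theta)\big),\qquad\nu^2(\theta',\theta)=\mathbb E_x\frac{(g_{\theta'}-g_\theta)^2}{1-g_\theta^2}.\tag{9}$$

A $(b,S)$-learner is also a $(k,S)$-learner for every integer $k\in[b,n]$. Part 1 of Proposition 4.1 with $M=\lceil n/k\rceil$ gives, for large $n$,
$$\varepsilon^2=\frac1{k\ell^4},\quad\frac{\ell^2nS}k\le N\le n^C\qquad\Longrightarrow\qquad\mathsf p\le\frac12.\tag{10}$$
Indeed, $\eta_0=O(\ell^{-3/2})$, and so $\mathsf p=O(\ell^{-1/2})$.

When using (10) we may assume $S\le n^{d+2}$. Otherwise $\rho,\psi\le1/n$, and the first terms of (2) and (4) dominate.

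Each bound below is an average over $J$, and it also applies to the model deployed at any fixed step. Summing over steps gives the regret lower bounds. We write $q=2/\beta$.

### B.2 Lower bounds in Proposition 5.1

**Step: The class.** Let $\Theta=\{0,1,2,\dots\}$, $\theta_0=0$, $\tau_0=0$, and $\tau_j=(j+1)^{-1/d}$ for $j\ge1$. Take
$$\kappa=\tfrac14,\qquad U(\theta)=\tau_\theta^q,\qquad\varphi_j(\theta)=\tau_\theta\mathbf 1\{j=\theta\}.$$
Then $|g_\theta|\le\tau_\theta/2$, so the class is compact. The set $\{0\}\cup\{j:\tau_j>u\}$ is a $u$-net of size at most $u^{-d}$, so Assumption 3.3 holds with $A=1$.

Let $N\ge(4/\varepsilon^2)^p$ and $J\in\{N,\dots,2N-1\}$. Then $\varepsilon\tau_J\ge2\tau_J^q$. By (9), $J$ is the unique minimizer, and for $\theta\ne J$,
$$\Delta(\theta)\ge\tfrac1{16}\big(\tau_\theta^q+\tfrac12\varepsilon\tau_J\big)\ge\tfrac1{16}\max(\tau_\theta,\tau_J)^q,\qquad\nu^2(J,\theta)\le\tfrac43\max(\tau_\theta,\tau_J)^2.$$
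Assumption 3.2 thus holds with $\gamma=1/22$. Whenever $\mathsf p\le1/2$,
$$\mathbb E\Delta(\hat\theta)\ge\varepsilon(2N)^{-1/d}/64.\tag{11}$$

**Step: The lower bound in (3).** Take $M=\lceil n/b\rceil$, $\varepsilon^2=c\log b/b$ and $N=\lceil(4/\varepsilon^2)^p\rceil=b^{p-o(1)}$. The hypothesis gives $M\le1+b^{p/2}$, so $b$ is large when $n$ is. It also gives $(M-1)\sqrt{S/N}\le b^{-\zeta/2+o(1)}$.

We have $\eta_0\le(2\sqrt{cp}+4c+o(1))\log b$, so a small $c$ ensures $e^{5\eta_0}\le b^{\zeta/4}$. Part 2 of Proposition 4.1 then gives $\mathsf p=o(1)$. Since $1+2p/d=2/(2-\beta)$, (11) proves the lower bound in (3). The case $b=n$ gives the first term of (2) for every learner.

**Step: The second term of (2).** For an integer $k\in[b,n]$, take $\varepsilon$ as in (10) and $N=\lceil\max\{(4/\varepsilon^2)^p,\ \ell^2nS/k\}\rceil$. Then (11) gives
$$\mathbb E\Delta(\hat\theta)\ge\ell^{-C}\min\big\{k^{-1/(2-\beta)},\ k^{-1/2}(nS/k)^{-1/d}\big\}.$$
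For $d\ge2$, choose $k=b$.

For $d<2$, let $k_*=(nS)^{1/(1+p)}$, so that $\rho=k_*^{-1/(2-\beta)}$. If $k_*\ge n$, the first term of (2) dominates. Otherwise choose $k=\max(b,\lceil k_*\rceil)$. Then $nS/k\le k^p$, so the minimum equals $k^{-1/(2-\beta)}\gtrsim\min\{b^{-1/(2-\beta)},\rho\}$. ∎

### B.3 Lower bounds in Proposition 5.2

Let $\kappa$ be a small constant and $\varphi_i(\theta)=\theta_i$ for $i\le d$. These $d$ features are never planted. By (9) and orthogonality of the features, $\nu^2(\theta',\theta)\ge\kappa^2\|\theta-\theta'\|^2$.

In both constructions below, $\theta\mapsto g_\theta(x)$ has uniformly bounded $s$-Hölder norm. So Assumption 5.1 holds, and $\nu^2(\theta',\theta)\lesssim\|\theta-\theta'\|^2$. Assumption 3.2 then follows from
$$\Delta(\theta)\gtrsim\|\theta-\theta^*\|^q.\tag{12}$$

**Step: The first term.** This is the usual two-point argument for uniformly convex risks; see Ramdas & Singh (2013). Take $U(\theta)=\sum_i|\theta_i|^q$, which is $s$-Hölder because $s<q$. Let $\varphi_{d+1}=\theta_1$, $\varphi_{d+2}=-\theta_1$, $J\in\{d+1,d+2\}$ and $\varepsilon=1/(4\sqrt n)$.

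The minimizer is $\pm te_1$, where $qt^{q-1}=\varepsilon$. Uniform convexity of $|\cdot|^q$ gives (12). Each law of the $n$ latent variables has divergence at most $n\varepsilon^2=1/16$ from $P_0$, so the two laws are within $1/2$ in total variation. The first coordinate of $\hat\theta$ therefore fails to have the correct sign with average probability at least $1/4$. This gives $\mathbb E\Delta(\hat\theta)\gtrsim t^q\asymp n^{-1/(2-\beta)}$.

**Step: The second term.** Set
$$\varepsilon^2=\frac1{b\ell^4},\quad m=\big\lceil(\ell^2nS/b)^{1/d}\big\rceil,\quad N=m^d,\quad r=(\varepsilon m^{-s})^{\frac1{q-s}}\le1,\quad h=\frac rm,$$
so that $\varepsilon h^s=r^q$. Divide $[0,r]^d$ into $N$ cubes of side $h$, with centers $o_j$ for $d<j\le d+N$.

Let $\phi(t)=\exp\big(1-1/(1-4\|t\|^2)\big)$ for $\|t\|<1/2$, and $\phi=0$ elsewhere. This function is smooth, and $\phi(t)\le1-4\|t\|^2$ on its support. Take
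$$U(\theta)=\sum_i(|\theta_i|-r)_+^q,\qquad\varphi_j(\theta)=h^s\phi\big((\theta-o_j)/h\big).$$
The bumps occupy disjoint balls and $s<q$, so the Hölder norm of $g_\theta(x)$ is bounded independently of $r$, $h$ and $x$. The minimizer is $o_J$, and
$$\Delta(\theta)=\frac\kappa4\Big(U(\theta)+r^q\big[1-\phi((\theta-o_J)/h)\big]\Big).$$

Inside the planted ball, the bracket is at least $(\|\theta-o_J\|/h)^q$, which gives (12) since $r\ge h$. Outside it, the bracket equals 1, and $|\theta_i-o_{J,i}|\le(|\theta_i|-r)_++2r$ gives (12) again.

By (10), $\hat\theta$ misses the planted ball with probability at least $1/2$. Hence
$$\mathbb E\Delta(\hat\theta)\gtrsim r^q=\big(\varepsilon^2N^{-2s/d}\big)^{1/(2-s\beta)}\ge\ell^{-C}\psi.\qquad∎$$

## C. Upper bounds

Fix any deployed model $\theta_\circ\in\Theta$, and let $f_\theta=y\,\pi_\theta(a|x)/\pi_{\theta_\circ}(a|x)$. Then $\mathbb Ef_\theta=L(\theta)$, $|f_\theta|\le W$, and $|f_\theta-f_{\theta'}|\le W\|h_\theta-h_{\theta'}\|_\infty$. For the minimizer $\theta^*$ associated with $\theta$, Assumptions 3.1 and 3.2 give
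$$\mathbb E(f_\theta-f_{\theta^*})^2\le\mathbb E_x\int\frac{(\pi_\theta-\pi_{\theta^*})^2}{\pi_{\theta_\circ}}\le W\nu^2(\theta^*,\theta)\le\frac W\gamma\Delta(\theta)^\beta.\tag{13}$$

### C.1 Proof of Proposition 4.2

At any level, the ancestors of a page are consecutive, and there are no more of them than the page size. They therefore meet at most two pages. These pages move forward monotonically, so each page is loaded once. This gives the step count.

Round each summand to a multiple of $1/n$. A running sum then takes $O(\ell)$ bits, so two pages at each of the $O(\ell)$ levels fit in $S/2$ bits. The best candidate so far and its averages take $O(\ell^2)$ bits. The schedule is fixed by the plan, so the clock determines the current position. ∎

In particular, each average is taken over a set of steps fixed by the plan. Given the plan, the concentration bounds below hold for all averages of a sweep simultaneously, with probability at least $1-n^{-2}$.

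### C.2 Excess risk in Proposition 5.1

**Step: A single batch.** Retain $b$ observations and minimize the empirical mean of $f_\theta$ over a $1/b$-net. For each net point $\theta$, let $\theta'$ be a net point nearest to its associated minimizer. By (13), $f_\theta-f_{\theta'}$ has mean at least $\Delta(\theta)-W/b$ and second moment $O(\Delta(\theta)^\beta+b^{-2})$. At $\theta=\hat\theta$, its empirical mean is nonpositive.

Bernstein's inequality and a union bound give, with probability at least $1-1/b$,
$$\Delta(\hat\theta)\lesssim\sqrt{\Delta(\hat\theta)^\beta\log(eb)/b}+\log(eb)/b.$$
Thus $\mathbb E\Delta(\hat\theta)\lesssim(\log(eb)/b)^{1/(2-\beta)}$, which completes (3).

Set $u=\ell^5(n^{-1/(2-\beta)}+\rho)$. If $u>b^{-1/(2-\beta)}$, this already proves the excess risk bound in (2). Assume from now on that $u\le b^{-1/(2-\beta)}$.

**Step: The plan.** Let $r_k=2^{-k}u^{\beta/2}$, and let $K$ be the least index with $r_K\le u\sqrt b$. Since $r_0\ge u\sqrt b$, we have $r_K>u\sqrt b/2$.

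Level $k$ is an $r_k$-net, and the candidates form a $u$-net. Attach each point to a nearest point of the previous level. Put $m_k=\lceil r_k^2/u^2\rceil$ and $m_*=m_K\le b$.

Let $\bar\theta$ be the incumbent model, initially $\theta_0$, stored in $O(\ell)$ bits. For a candidate $\theta$ with ancestors $v_0,\dots,v_K$, write $e_{v_0}=f_{v_0}-f_{\bar\theta}$. With $\hat{\mathbb E}$ denoting the averages of the sweep, define
$$\mathrm{score}(\theta)=\hat{\mathbb E}\big[e_{v_0}+\lambda e_{v_0}^2\big]+\sum_{k=1}^K\hat{\mathbb E}[f_{v_k}-f_{v_{k-1}}]+\hat{\mathbb E}[f_\theta-f_{v_K}],$$
where $\lambda=\min\{1,\gamma/(8W)\}\,u^{1-\beta}$. The quadratic term plays the role of the centered variance penalty of Zenati et al. (2023).

**Step: Contraction.** By Hoeffding's inequality, every average except the first has error $O(u\sqrt\ell)$. For a root $v$, Bernstein's inequality gives
$$|\hat{\mathbb E}e_v-\mathbb Ee_v|\le\frac\lambda2\mathbb Ee_v^2+\frac{C\ell}{\lambda m_0},\qquad|\hat{\mathbb E}e_v^2-\mathbb Ee_v^2|\le\frac12\mathbb Ee_v^2+\frac{C\ell}{m_0}.$$
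We have $1/(\lambda m_0)\lesssim u$, and each rounding error is at most $1/n\le u$. So every candidate satisfies
$$-Cu\ell^2\le\mathrm{score}(\theta)-\big(L(\theta)-L(\bar\theta)\big)\le2\lambda\mathbb Ee_{v_0}^2+Cu\ell^2.\tag{14}$$

Consider a candidate within $u$ of the minimizer associated with $\bar\theta$. Its root $v_0$ is within $3r_0$ of that minimizer, so (13) gives
$$2\lambda\mathbb Ee_{v_0}^2\le\tfrac12u^{1-\beta}\Delta(\bar\theta)^\beta+Cu\le\tfrac12\Delta(\bar\theta)+Cu.$$
Comparing its score with that of the winner $\theta^+$ through (14) yields
$$\Delta(\theta^+)\le\tfrac12\Delta(\bar\theta)+Cu\ell^2.$$
Run $\lceil\log_2n\rceil$ sweeps, with each winner becoming the next incumbent. The expected excess risk is then $O(u\ell^2)$, which is the required bound.

**Step: Counting observations.** By Proposition 4.2, one sweep takes at most a constant times
$$u^{\beta-2}+\frac{\ell^3\max(r_0^{2-d},r_K^{2-d})}{Su^2}\ \lesssim\ n\Big(\frac{n^{-1/(2-\beta)}}u\Big)^{2-\beta}+\ell^3n\Big(\frac\rho u\Big)^{d'}$$
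steps. Here $d'=d$ if $d\ge2$, and $d'=2-\beta+d\beta/2$ otherwise. Both exponents are at least 1, so the cost is $O(n/\ell^2)$, and all sweeps fit in $n$ steps. ∎

### C.3 Excess risk in Proposition 5.2

We run one sweep for each $v=1,\frac12,\frac14,\dots$ with $v\ge\ell^{C_1}(n^{-1/(2-\beta)}+\psi)$, where $C_1$ is a large constant. It suffices to show that each sweep turns an incumbent with $\Delta(\bar\theta)\le v$ into one with excess risk at most $v/2$, in at most $n/(2\ell)$ steps.

**Step: The plan.** By Assumptions 3.2 and 5.1, some minimizer lies within $Cv^{\beta/2}$ of $\bar\theta$. Choose a cube $Q\subseteq\Theta$ of side $r\asymp v^{\beta/2}$ that contains all points of $\Theta$ within this distance. Let $o$ be its center.

Set $u=v/\ell^2$ and $r_k=2^{-k}r$, and let $K\ge0$ be the least index with $r_K^s\le u\sqrt b$. Level $k$ consists of the $2^{kd}$ dyadic subcubes of $Q$. The candidates are the points of $Q$ on a fixed grid of mesh $1/n$.

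Let $\mathsf T_k$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of $\theta\mapsto f_\theta$, taken at the center of the candidate's level-$k$ cube. On that cube, $|f_\theta-\mathsf T_k(\theta)|\lesssim r_k^s$. Decompose
$$f_\theta-f_o=(\mathsf T_0(\theta)-f_o)+\sum_{k=1}^K(\mathsf T_k-\mathsf T_{k-1})(\theta)+(f_\theta-\mathsf T_K(\theta)).$$
The first $K+1$ terms are polynomials of bounded degree on their cubes. Their sizes are $O(r)$ at level 0 and $O(r_k^s)$ at level $k\ge1$. By equivalence of norms, their coefficients in coordinates rescaled to the unit cube obey the same bounds.

Use these coefficients as the node statistics and the last term as the candidate statistic, with
$$m_0=\lceil r^2/u^2\rceil,\qquad m_k=\lceil r_k^{2s}/u^2\rceil\ \ (k\ge1),\qquad m_*=\lceil r_K^{2s}/u^2\rceil\le b.$$
The score is the decomposition above with each statistic replaced by its average.

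**Step: Contraction.** By Hoeffding's inequality, every score is within $O(u\ell^{3/2})\le v/8$ of $L(\theta)-L(o)$. Some candidate has excess risk $O(1/n)\le v/4$. The winner therefore has excess risk at most $v/2$.

**Step: Counting observations.** If $K=0$, the cost is $O(r^2/u^2)$. Otherwise $r_K^s\asymp u\sqrt b$, and $N_km_k\lesssim2^{kd}r_k^{2s}/u^2$ for $k\ge1$. This bound is geometric in $k$, so it is largest at $k=0$ or $k=K$. Proposition 4.2 bounds the cost by a constant times
$$\frac{\ell r^2}{u^2}+\frac{\ell^3b}S\Big(\frac{r^s}{u\sqrt b}\Big)^{d/s}\le\ell^Cn\bigg[\Big(\frac{n^{-1/(2-\beta)}}v\Big)^{2-\beta}+\Big(\frac\psi v\Big)^{\frac{d(2-s\beta)}{2s}}\bigg].$$
For $C_1$ large enough, the cost is at most $n/(2\ell)$. ∎

### C.4 Regret analysis

Let $\Phi(n,b)$ denote the rate in (2) or (4). Use epochs of doubling length. In an epoch of length $t$, deploy the output of the previous epoch and run the procedure above with horizon $t$ and buffer size $\min(b,t)$. This is valid because $\theta_\circ$ was arbitrary, and storing it takes $O(\ell)$ bits. Epochs shorter than a constant contribute $O(1)$.

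There are $O(\ell)$ epochs, so it suffices to show that, for all $t\le n$,
$$t\,\Phi(t,\min(b,t))\le2n\,\Phi(n,b).$$
For $t\le b$, the left side is at most $2t^{1-1/(2-\beta)}$. For $t\ge b$ in (2), it is nondecreasing in $t$. For $t\ge b$ in (4), the term $t\psi$ is a power of $t$, so it is largest at $t=n$ or $t=b$. At $t=b$ it is at most $b^{1-1/(2-\beta)}$.

Hence $\mathcal R(n,b,S)\le\ell^Cn\,\Phi(n,b)$, which completes the proofs of Propositions 5.1 and 5.2. ∎
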